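# Stochastic complexity of histograms: a short proof of the uniform expansion

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A rule which forecasts each observation from its predecessors can be scored by the sum

$$-\sum_{t=1}^{n}\log g(x_t\mid x^{t-1}),\qquad x^t=(x_1,\dots,x_t). \tag{1.1}$$

For Dawid (1984) this sum measures predictive performance, and for Rissanen (1986) it is a code length. When the forecasts are histograms with $m$ equal bins, both readings suggest choosing $m$ to make (1.1) small.

Hall and Hannan (1988) expanded this criterion in probability. Yu and Speed (1990, 1992) showed that the expansion holds almost surely and in expectation, uniformly in $m$. This is their main theorem, and the purpose of the present paper is to give a short proof of it. All references to their theorem numbers and proofs are to the 1990 report.

Their proof, the only one we know, applies Stirling's formula to each bin count $N_k$. This produces an empirical relative entropy and the sum $\sum\log N_k$. Both are expanded by Taylor's theorem, with separate treatment of atypical counts, and the resulting terms are controlled by cumulant calculations and the moment bounds of Stone (1985). Ten lemmas are involved. Today the first of the two sums could be handled by quoting the theorem of Agrawal (2020), see also Mardia *et al.* (2019). That would move part of the work into the citation, and the second sum would remain.

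In our proof neither sum appears. The histogram code gives the same probability to every vector of counts. Its excess length over the best histogram is therefore a constant plus the log-probability of the observed counts. This log-probability is controlled by two numbers, the largest multinomial probability and the sum of the square roots of these probabilities, and both are bounded one coordinate at a time. The counts are never approximated, and empty bins need no attention. The only concentration result we quote is the Hoeffding–Azuma inequality.

The ingredients have earlier sources. The separation of model error from estimation error is that of Yu and Speed, as is the use of an exponential inequality for the former. The constant in the model error goes back to Freedman and Diaconis (1981). Uniformity over count vectors is a classical property of Laplace's rule. The Poisson representation of the multinomial is also classical, and is used for coding by Acharya *et al.* (2014) and Yang and Barron (2014). Applying Markov's inequality to the square root of a likelihood ratio is familiar from Barron and Cover (1991). Concentration of a log-probability, and the related comparison of Rényi entropies, have been studied for log-concave laws by Bobkov and Madiman (2011), Fradelizi *et al.* (2015) and Melbourne and Tkocz (2020). Our contribution is to combine these ideas in Lemma 5.2, which replaces the multinomial analysis in the original proof.

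In §2 we state the expansion, on a wider range of $m$ than before, together with its consequences for selecting $m$. Its proof occupies the first part of §5 and is independent of the other sections. We also give short proofs of the two companion results of Yu and Speed: the minimax lower bound in §3, and the almost sure attainment of its rate, which is stated in §4 and proved in §6.

## 2. The selection rule

Fix $0<c_0<1<c_1$ and $c_2>0$. Let $F$ be the class of densities on $[0,1]$ such that

$$c_0\le f\le c_1,\qquad |f(x)-f(y)|\le c_2|x-y|.$$

This contains the class of Yu and Speed, who also assume differentiability. For $f\in F$ put

$$c_f=\frac1{12}\int_0^1\frac{f'^2}{f},$$

which is positive unless $f\equiv1$. Let $X_1,X_2,\dots$ be i.i.d. with density $f$, and write $f^n$ for the joint density of $X^n=(X_1,\dots,X_n)$. Logarithms are natural.

Divide $[0,1]$ into $m$ equal bins $I_1,\dots,I_m$, and let $N_k(t)$ be the number of $X_1,\dots,X_t$ in $I_k$. After $t$ observations we forecast with

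$$h_{m,t}(x)=m\,\frac{N_k(t)+1}{t+m},\qquad x\in I_k .$$

The product of these forecasts is

$$g_{m,n}(X^n)=\prod_{t=0}^{n-1}h_{m,t}(X_{t+1})=\frac{m^n(m-1)!}{(n+m-1)!}\prod_{k=1}^mN_k(n)!\,. \tag{2.1}$$

We compare the redundancy of this code with a deterministic expression:

$$R_n(m)=\log\frac{f^n(X^n)}{g_{m,n}(X^n)},\qquad S_n(m)=\frac{c_f\,n}{2m^2}+\frac m2\log\frac nm .$$

The number of bins ranges over

$$A_n=\{m:a_n\le m\le b_n\},\qquad\text{where } a_n\to\infty\text{ and } b_n/n\to0 .$$

**Theorem 2.1.** *Let $f\in F$, $f\not\equiv1$. Then, as $n\to\infty$,*

$$\max_{m\in A_n}\left|\frac{R_n(m)}{S_n(m)}-1\right|\to0\quad\text{a.s.}$$

**Theorem 2.2.** *Under the same assumptions,*

$$\max_{m\in A_n}\left|\frac{E\,R_n(m)}{S_n(m)}-1\right|\to0 .$$

Theorems 2.1 and 2.2 of Yu and Speed are the case $a_n=n^{\epsilon_1}$, $b_n=n^{\epsilon_2}$, with $0<\epsilon_1<\epsilon_2<1$.

The selection rule takes $\hat m_n$ to be any minimizer of $-\log g_{m,n}(X^n)$ over $A_n$, or equivalently of $R_n(m)$. Its benchmark is a minimizer $m_n^*$ of $E\,R_n(m)$ over $A_n$. Put $\mu_n=(3c_fn/\log n)^{1/3}$.

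**Theorem 2.3.** *Suppose in addition that $\lceil\mu_n\rceil\in A_n$ for all large $n$. Then $m_n^*/\mu_n\to1$ and $\hat m_n/\mu_n\to1$ a.s. Both $E\,R_n(m_n^*)$ and, almost surely, $R_n(\hat m_n)$ equal*

$$\tfrac12(3c_fn)^{1/3}(\log n)^{2/3}(1+o(1)).$$

For the uniform density the right choice is a single bin, so the range must be allowed to start at $1$.

**Theorem 2.4.** *There is an $\epsilon>0$ such that, if $f\equiv1$, then almost surely $m=1$ is the unique minimizer of $-\log g_{m,n}(X^n)$ over $1\le m\le\epsilon n$ for all large $n$.*

These two results correspond to Theorems 2.4 and 2.5 of Yu and Speed.

## 3. Minimax lower bounds

To judge the redundancy in Theorem 2.3 we need a lower bound valid for all codes. Yu and Speed obtained one by applying Assouad's argument at each prediction step. We keep their idea of a family of densities indexed by signs, but treat the sample as a whole. The following inequality is a form of the Hellinger bound of Haussler and Opper (1997).

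**Lemma 3.1.** *Let $\{q_\theta\}$ be a finite family of densities, and let $\operatorname{Av}$ denote the uniform average. For every density $g$,*

$$\max_\theta\int q_\theta\log\frac{q_\theta}{g}\ \ge\ -\log\operatorname{Av}_{\theta,\theta'}\int\sqrt{q_\theta q_{\theta'}} .$$

**Proof.** Jensen's inequality gives $\int q_\theta\log(q_\theta/g)\ge-2\log\int\sqrt{q_\theta g}$. Hence the maximum is at least $-2\log\int\sqrt g\,\operatorname{Av}_\theta\sqrt{q_\theta}$. By the Cauchy–Schwarz inequality this is at least $-\log\int(\operatorname{Av}_\theta\sqrt{q_\theta})^2$. □

**Theorem 3.1.** *For all large $n$ and every density $g$ on $[0,1]^n$, there is a continuously differentiable $f\in F$ with*

$$\frac1nE_f\log\frac{f^n}{g}\ \ge\ 0.06\,c_2^{2/3}n^{-2/3}.$$

The constant in Theorem 3.1 of Yu and Speed is about $0.011$.

**Proof.** Let $\psi(u)=\sin(2\pi u)|\sin(2\pi u)|$. Both $\psi$ and $\psi'$ vanish at the integers, and

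$$|\psi'|\le2\pi,\qquad\int_0^1\psi=0,\qquad\int_0^1\psi^2=\tfrac38 .$$

Take $r=\lfloor(c_2^2n)^{1/3}/6\rfloor$ and $a=c_2/(2\pi r)$. For $\theta\in\{-1,1\}^r$, set $f_\theta(x)=1+\theta_ia\psi(rx)$ on the $i$th of $r$ equal bins. These functions are continuously differentiable, and belong to $F$ when $n$ is large.

If $\theta$ and $\theta'$ differ in $j$ places, then $\int\sqrt{f_\theta f_{\theta'}}=1-j\eta$, where

$$\eta=\frac1r\int_0^1\Big(1-\sqrt{1-a^2\psi^2}\Big)\ge\frac{3a^2}{16r}=\frac{3c_2^2}{64\pi^2r^3}\ge\frac1n .$$

Thus $\int\sqrt{f_\theta^nf_{\theta'}^n}\le e^{-jn\eta}$. Under the uniform average, $j$ is binomial$(r,\frac12)$, so Lemma 3.1 gives

$$\max_\theta E_{f_\theta}\log\frac{f_\theta^n}{g}\ \ge\ r\log\frac2{1+e^{-n\eta}} . \tag{3.1}$$

The right side exceeds $0.37r$, and $0.37/6>0.06$. □

For densities with $s$ bounded derivatives, take instead a nonzero smooth $\psi$ of period $1$ and mean zero which vanishes near the integers. Let $r=\lceil n^{1/(2s+1)}\rceil$ and $a=cr^{-s}$, with $c$ small. Then $n\eta$ is bounded away from zero, and (3.1) gives a lower bound of order $n^{-2s/(2s+1)}$ per symbol. We do not track its constant.

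## 4. Achievability of the minimax bounds

The rate in Theorem 2.3 exceeds that in Theorem 3.1 by a factor $(\log n)^{2/3}$. Rissanen, Speed and Yu (1992) removed this factor in expectation by letting the number of bins grow during coding:

$$g^*(X^n)=\prod_{t=0}^{n-1}h_{m(t),t}(X_{t+1}),\qquad m(t)=\max(1,\lfloor t^{1/3}\rfloor).$$

For an almost sure result, Yu and Speed introduced a code $f^*$ which changes its bins less often. Fix $0<\delta<1/15$, and put $\Delta=n^{2/3+\delta}$ and $\bar n=\lfloor n^{4/15}\Delta\rfloor$. The code $f^*$ has the same product form as $g^*$, but predicts the first $\bar n$ observations with $\lfloor\bar n^{1/3}\rfloor$ bins. A later observation whose index lies in $((i-1)\Delta,i\Delta]$ is predicted with $\lfloor(i\Delta)^{1/3}\rfloor$ bins.

**Theorem 4.1.** *Let $f\in F$, and let $g$ be either $f^*$ or $g^*$. Then*

$$\frac1n\log\frac{f^n(X^n)}{g(X^n)}=\tfrac32(1+c_f)\,n^{-2/3}(1+o(1))\quad\text{a.s.}$$

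Since $c_f\le c_2^2/(12c_0)$, the statement for $f^*$ contains Theorem 4.2 and Proposition 6.3 of Yu and Speed. The statement for $g^*$ shows that the blocking is unnecessary.

## 5. Proofs for Section 2

Below, $C$ denotes a positive constant which depends only on $c_0,c_1,c_2$ and may change from line to line. We use the elementary bound $n!\le e\sqrt n\,(n/e)^n$. We also use the inequality of Hoeffding (1963) and Azuma (1967): martingale differences with $|Z_t|\le\beta_t$, for constants $\beta_t$, satisfy

$$P\Big(\Big|\sum Z_t\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum\beta_t^2}\Big),\qquad x>0. \tag{5.1}$$

### Proofs of the asymptotic expansions

Let $\phi_k=\int_{I_k}f$, and let $f_m$ be the histogram equal to $m\phi_k$ on $I_k$. Put $D_m=\int f\log(f/f_m)$. Then

$$R_n(m)=nD_m+\frac{m-1}2\log\frac nm+U_{m,n}+W_{m,n}, \tag{5.2}$$

where

$$U_{m,n}=\sum_{t=1}^n\Big(\log\frac{f(X_t)}{f_m(X_t)}-D_m\Big),\qquad W_{m,n}=\log\frac{f_m^n(X^n)}{g_{m,n}(X^n)}-\frac{m-1}2\log\frac nm .$$

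The term $U_{m,n}$ is a centred i.i.d. sum, so the main task is to bound $W_{m,n}$. We need two facts about the Poisson probabilities $p_\lambda(j)=e^{-\lambda}\lambda^j/j!$.

**Lemma 5.1.** *For every $\lambda>0$,*

$$\max_jp_\lambda(j)\le\lambda^{-1/2},\qquad\Big(\sum_j\sqrt{p_\lambda(j)}\Big)^2\le2+2\pi\sqrt\lambda .$$

**Proof.** Fourier inversion and the inequality $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$ give

$$p_\lambda(j)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\lambda(1-\cos u)}\,du\le\sqrt{\frac{\pi}{8\lambda}} .$$

For the second bound let $w(x)=1+(x-\lambda)^2/\lambda$, so that $\sum p_\lambda(j)w(j)=2$. The function $1/w$ is unimodal, so its sum over the integers is at most its maximum plus its integral, namely $1+\pi\sqrt\lambda$. Now apply the Cauchy–Schwarz inequality. □

**Lemma 5.2.** *For all $1\le m\le n$,*

$$E\exp\big(\tfrac12|W_{m,n}|\big)\le e^{Cm}.$$

**Proof.** Write $d=m-1$, $\rho=n/m\ge1$ and $W=W_{m,n}$. The count vector $N=(N_1(n),\dots,N_m(n))$ has probability function $Q(v)=n!\prod_k\phi_k^{v_k}/v_k!$, where the $v_k$ sum to $n$. By (2.1),

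$$\frac{f_m^n(X^n)}{g_{m,n}(X^n)}=K\,Q(N),\qquad K=\prod_{j=1}^d\frac{n+j}{j} .$$

Thus $e^W=\rho^{-d/2}K\,Q(N)$, and consequently

$$e^W\le\rho^{-d/2}K\max_vQ(v),\qquad E\,e^{-W/2}=\rho^{d/4}K^{-1/2}\sum_v\sqrt{Q(v)} . \tag{5.3}$$

The constant $K$ satisfies

$$\rho^d\le K\le\frac{(2n)^d}{d!}=\rho^d\,\frac{(2m)^d}{d!}\le e^{2m}\rho^d . \tag{5.4}$$

To bound $Q$, put $\lambda_k=n\phi_k$, so that $c_0\rho\le\lambda_k\le c_1\rho$. Then

$$Q(v)=\frac{n!\,e^n}{n^n}\prod_{k=1}^mp_{\lambda_k}(v_k)\le e\sqrt n\prod_{k=1}^mp_{\lambda_k}(v_k). \tag{5.5}$$

Applying the first bound of Lemma 5.1 to the last factor gives

$$Q(v)\le e\sqrt{m/c_0}\ \prod_{k=1}^dp_{\lambda_k}(v_k).$$

The vector $v$ is determined by its first $d$ coordinates. Applying Lemma 5.1 to each of them, we obtain

$$\max_vQ(v)\le e^{Cm}\rho^{-d/2},\qquad\sum_v\sqrt{Q(v)}\le e^{Cm}\rho^{d/4}.$$

Substitute these bounds and (5.4) into (5.3). The powers of $\rho$ cancel, leaving $e^W\le e^{Cm}$ and $E\,e^{-W/2}\le e^{Cm}$. Since $e^{|W|/2}\le e^{W/2}+e^{-W/2}$, the lemma follows. □

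**Lemma 5.3.** *With $L=c_2/c_0$, we have $|\log(f/f_m)|\le L/m$. Moreover, $m^2D_m\to c_f/2$ as $m\to\infty$.*

**Proof.** The first assertion holds because $|f-f_m|\le c_2/m$ and $f,f_m\ge c_0$.

Let $V_m(x)$ be the variance of $f(Z)$ when $Z$ is uniform on the bin containing $x$. Put $u=(f-f_m)/f_m$. Since $\int f_mu=0$ and $f_m$ is constant on each bin,

$$D_m=\int f_m\{(1+u)\log(1+u)-u\}=\frac12\int f_mu^2+O(m^{-3})=\frac12\int\frac{V_m}{f_m}+O(m^{-3}).$$

Being Lipschitz, $f$ is differentiable at almost every $x$. At such a point $f(Z)=f(x)+f'(x)(Z-x)+o(1/m)$, uniformly over the bin. As $\operatorname{var}Z=1/(12m^2)$, we get $m^2V_m(x)\to f'(x)^2/12$. Also $m^2V_m\le c_2^2$ and $f_m\to f$, so bounded convergence completes the proof. □

**Proof of Theorem 2.1.** By Lemma 5.2 and Markov's inequality,

$$P\big(|W_{m,n}|>2Cm+6\log n\big)\le n^{-3}.$$

By (5.1) with $\beta_t=2L/m$,

$$P\Big(|U_{m,n}|>\frac{2L}m\sqrt{6n\log n}\Big)\le2n^{-3}.$$

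These bounds are summable over all pairs $m\le n$. By the Borel–Cantelli lemma, almost surely, for all large $n$ and all $m\le n$,

$$|U_{m,n}|+|W_{m,n}|\le C\Big(m+\log n+\frac{\sqrt{n\log n}}m\Big). \tag{5.6}$$

So far $f$ may be any member of $F$. Now use $c_f>0$, and write $S=S_n(m)$. Since $a_n\to\infty$, Lemma 5.3 shows that the first two terms of (5.2) add up to $S(1+o(1))$, uniformly on $A_n$.

Because $\max(n/m^2,m)\ge n^{1/3}$, we have $S\ge\frac12\min(c_f,1)\,n^{1/3}$ on $A_n$ for large $n$. Therefore, uniformly on $A_n$,

$$\frac mS\le\frac2{\log(n/b_n)}\to0,\qquad\frac{\log n}S\to0,\qquad\frac{n\log n}{m^2S^2}\le\frac{2\log n}{c_fS}\to0 .$$

The right side of (5.6) is thus uniformly $o(S)$. □

**Proof of Theorem 2.2.** Take expectations in (5.2). We have $E\,U_{m,n}=0$. By Lemma 5.2 and Jensen's inequality, $E|W_{m,n}|\le2Cm$, which is uniformly $o(S)$. □

### Proofs of optimality and consistency

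**Proof of Theorem 2.3.** Write $\mu=\mu_n$. Direct substitution gives $S_n(m)\sim\frac12\mu\log n$ whenever $m\sim\mu$. Now let $m$ be $\hat m_n$ or $m_n^*$. Comparing it with $\lceil\mu\rceil$ by Theorem 2.1 or 2.2, we get (a.s. in the first case)

$$S_n(m)\le\big(\tfrac12+o(1)\big)\mu\log n. \tag{5.7}$$

For large $n$ we have $2\mu\le n^{1/3}$ and $b_n\le n/e$. The function $y\log(n/y)$ increases for $y\le n/e$. Hence $m\ge2\mu$ would imply $S_n(m)\ge\frac23\mu\log n$, contrary to (5.7). So $m<2\mu$, and then

$$S_n(m)\ge\Big(\frac1{6x^2}+\frac x3\Big)\mu\log n,\qquad x=m/\mu .$$

The bracket is strictly convex, with minimum $\frac12$ at $x=1$. Thus (5.7) forces $x\to1$. Theorems 2.1 and 2.2 now give the stated redundancies. □

**Proof of Theorem 2.4.** Here $f_m\equiv1$ and $g_{1,n}\equiv1$. Lemma 5.2 supplies a constant $B\ge1$ such that, for $2\le m\le n$,

$$E\sqrt{g_{m,n}}=(m/n)^{(m-1)/4}E\,e^{-W_{m,n}/2}\le(Bm/n)^{(m-1)/4}.$$

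Take $\epsilon=1/(16B)$. For fixed $m$, the sequence $g_{m,n}(X^n)$ is a martingale in $n$, so its square root is a nonnegative supermartingale. By Ville's maximal inequality, the probability that such a process ever reaches $1$ is at most its initial expectation. Starting it at time $\max(\ell,\lceil m/\epsilon\rceil)$ and summing over $m$, we find

$$P\big(g_{m,n}\ge1\text{ for some }n\ge\ell,\ 2\le m\le\epsilon n\big)\le\sum_{m\ge2}\min\Big(\frac{Bm}\ell,\frac1{16}\Big)^{(m-1)/4}.$$

The right side tends to zero as $\ell\to\infty$, by dominated convergence. □

## 6. Almost sure attainment of the minimax rate

We estimate the conditional expected loss of each forecast, and then show that the accumulated loss stays close to the sum of these expectations. Much finer bounds for a single forecast are given by Canonne *et al.* (2023) and Mourtada (2025), but a crude one suffices here.

Call $(m,t)$ *admissible* if $t^{1/4}\le m\le t^{2/5}$. For such a pair put $\lambda_k=t\phi_k$ and $Y_k=(N_k(t)-\lambda_k)/\sqrt{\lambda_k}$, and define the event

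$$G_{m,t}=\Big\{\max_k|Y_k|\le t^{1/20},\quad\Big|\sum_kY_k^2-m\Big|\le t^{1/20}\sqrt m\Big\}.$$

**Lemma 6.1.** (i) *Almost surely, $G_{m,t}$ occurs for all but finitely many admissible pairs.*

(ii) *On $G_{m,t}$, uniformly over admissible pairs as $t\to\infty$,*

$$\sup_x\Big|\log\frac{f(x)}{h_{m,t}(x)}\Big|\le Ct^{-1/4},\qquad\int f\log\frac f{h_{m,t}}=D_m+\frac m{2t}(1+o(1)).$$

**Proof.** (i) By (5.5), an event concerning the counts has at most $e\sqrt t$ times the probability it would have for independent Poisson counts with means $\lambda_k$. This comparison is standard, see Mitzenmacher and Upfal (2005, Ch. 5).

For Poisson counts the $Y_k$ are independent with $EY_k^2=1$. Once $t$ is so large that all $\lambda_k\ge1$, the inequality $e^x-1-x\le x^2$ for $|x|\le1$ gives $Ee^{\pm Y_k}\le e$. Each moment of $Y_k$ is therefore uniformly bounded. It follows that

$$E\Big(\sum_k(Y_k^2-1)\Big)^{100}\le Cm^{50},$$

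since a term of the expanded power with nonzero mean involves at most $50$ distinct indices. For the original counts, Markov's inequality with exponent $100$ now gives $P(G_{m,t}^c)\le Cm\,t^{1/2-5}$. This is summable over admissible pairs, and the Borel–Cantelli lemma applies.

(ii) On $I_k$,

$$\frac{h_{m,t}}{f_m}=\frac{1+Y_k/\sqrt{\lambda_k}+1/\lambda_k}{1+m/t}=1+u_k,\qquad u_k=\frac{Y_k}{\sqrt{\lambda_k}}+O(m/t)=O(t^{-1/4}),$$

because $\lambda_k\ge c_0t/m\ge c_0t^{3/5}$. With Lemma 5.3 this proves the first bound.

Next, $\sum\phi_kY_k^2/\lambda_k=t^{-1}\sum Y_k^2\sim m/t$. Since $m/t=o(\sqrt{m/t})$, the triangle inequality gives $\sum\phi_ku_k^2\sim m/t$. Finally $\sum\phi_ku_k=0$, as $h_{m,t}$ is a density. Hence

$$\int f\log\frac{f_m}{h_{m,t}}=-\sum_k\phi_k\log(1+u_k)=\big(\tfrac12+o(1)\big)\sum_k\phi_ku_k^2\sim\frac m{2t}.\qquad\square$$

**Proof of Theorem 4.1.** For either code let $m(t)$ be the number of bins used to predict $X_{t+1}$. It is nonrandom, though for $f^*$ it depends on $n$. Let $s$ be a sufficiently large constant for $g^*$, and let $s=\bar n$ for $f^*$. In the second case $\Delta/s\to0$, so $m(t)/t^{1/3}\to1$ uniformly over $s\le t<n$. In both cases $s=o(n)$, and $(m(t),t)$ is admissible for $s\le t<n$ when $n$ is large.

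Put

$$\xi_t=\log\frac{f(X_{t+1})}{h_{m(t),t}(X_{t+1})},\qquad\kappa_t=E(\xi_t\mid X^t)=\int f\log\frac f{h_{m(t),t}} .$$

By Lemmas 5.3 and 6.1, almost surely,

$$\sum_{t=s}^{n-1}\kappa_t\sim\frac{1+c_f}2\sum_{t=s}^{n-1}t^{-2/3}\sim\tfrac32(1+c_f)\,n^{1/3}.$$

For each $n$, the variables $(\xi_t-\kappa_t)1_{G_{m(t),t}}$, $s\le t<n$, are martingale differences bounded by $Ct^{-1/4}$. By (5.1), their sum exceeds $n^{3/10}$ in absolute value with probability at most $2\exp(-n^{1/10}/C)$. This is summable in $n$, so the sum is $o(n^{1/3})$ a.s. By Lemma 6.1(i), removing the indicators changes it by an almost surely bounded amount.

It remains to account for the first $s$ observations. For $g^*$ they contribute a finite amount which does not depend on $n$. For $f^*$ they contribute $R_{\bar n}(\lfloor\bar n^{1/3}\rfloor)$, which is $O(\bar n^{1/3}\log n)$ a.s. by (5.2), (5.6) and Lemma 5.3. Since $\bar n\le n^{14/15+\delta}$ and $\delta<1/15$, this is $o(n^{1/3})$. □
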